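# Distributed Time-Varying Resource Allocation Without Rate Bounds: Two Sharp Thresholds for Superlinear Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time algorithms for distributed Time-Varying Resource Allocation (TVRA) combine derivative feedforward, superlinear feedback, and signum gains that are assumed to dominate the rates of the data. This paper determines when the first two ingredients make that assumption unnecessary. The graph is fixed, connected and undirected, with diameter $D\ge2$. The optimal allocation is a Lipschitz function of local signals, each of which acts nondegenerately on some agent farthest from it. Every agent measures $k$ derivatives of its signal and runs a differential equation whose right-hand side has growth exponent $\nu>1$. Its decision is a locally Lipschitz function of time and of its own state and signal. Let $\sigma=1+\nu^{-1}+\dots+\nu^{-(D-1)}$. If $k>\sigma$, the optimum can be tracked exactly from a prescribed time for all smooth data. If $\sigma/\nu<k\le\sigma$, any positive accuracy can be guaranteed, but exactness cannot. If $k\le\sigma/\nu$, the worst-case asymptotic error has a positive lower bound independent of the algorithm. Thus two derivatives suffice for exactness on every graph if and only if $\nu\ge2$. For strongly convex problems with Lipschitz local responses and one smooth, unconstrained, full-rank agent, both thresholds are attained by exchanging only a price vector and one scalar.

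## I. Introduction

In Time-Varying Resource Allocation (TVRA), a network of agents must follow the minimizer of a separable cost while demands, costs and Local Feasibility Constraints (LFCs) change. Xu, Gong, Ding and Parisio [1] approach this problem with feedforward of first derivatives and a fixed-time protocol containing a power $\nu=1+p/q\in(1,2)$. Their Assumption 3 requires the signum gains to exceed, at all times, certain rates of change throughout the network.

This assumption is puzzling, because each agent already measures the rate of its own data. Can the network use such measurements to raise its gains in time, so that no rate bound is needed? The difficulty is that the optimum reacts everywhere at once, whereas a warning passes through an integrator at each hop. We show that the outcome is decided by the superlinear power, which in [1] serves to bound the settling time.

### A. Related works

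Signum protocols track the average of signals with bounded derivatives in finite time [2]; see the survey [3]. Adaptive gains remove the need to know the bound [4], and higher-order sliding modes move it to a higher derivative [5], [6]. Related methods for time-varying optimization also rely on boundedness conditions [1], [7], [8]. The recent algorithm in [9] stays feasible at any rate, but its optimality bound depends on that rate. For a single signal, exact differentiation is possible with a time-varying gain supplied from outside [10].

Two lines of work come closer to unrestricted data. Funnel couplings [11] enforce prescribed disagreement bounds with gains that are singular at the funnel boundary. They are not locally bounded and lie outside the class studied here. In [12], edge gains computed from the two adjacent signals are claimed to give asymptotic tracking of arbitrary inputs. That claim fails for diameter at least three (Remark 5). To our knowledge, no earlier work characterizes when tracking without rate bounds is possible.

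We borrow dynamic max-consensus [13], the zero-gradient-sum structure [14], and the usual fixed-time estimate [15]. Our dyadic estimates and logarithmic test signals are modeled on Morrey's inequality and on the failure of the critical Sobolev embedding [16].

### B. Contributions

We consider the algorithms of Definition 1 and problems with a Lipschitz solution map.

1. We construct a gain generator with one scalar state per agent. Above an explicit threshold, it makes the gains dominate the current speed of every signal in the network. This gives exact tracking from a prescribed time, through all switches of the active LFCs. Above a second, lower threshold, it gives any prescribed accuracy (Theorem 1).
2. The general algorithm relays all signals. Under Assumption 2, which includes one unconstrained agent, the same guarantees hold with states and messages whose size is independent of the network (Theorem 2).
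3. If each signal acts nondegenerately on some agent farthest from it, both thresholds are sharp, including the cases of equality. With first derivatives only and diameter at least two, exactness is impossible for every locally bounded algorithm (Theorem 3).

Section II collects preliminaries, and Section III gives the main results. Section IV evaluates the thresholds in examples. Section V concludes, and Section VI proves the two main lemmas.

## II. Preliminaries

### A. Notations and Graph Theory

We write $|\cdot|$ for the Euclidean norm, $\mathcal P_W$ for projection onto $W$, and $(y)_+=\max\{y,0\}$. For $\delta\ge0$, let $\operatorname{Sgn}_\delta(e)=e/|e|$ if $|e|>\delta$, and $\operatorname{Sgn}_\delta(e)=0$ otherwise.

The graph on $N\ge2$ agents is fixed, connected and undirected. Agent $i$ has neighbor set $\mathcal N_i$ and eccentricity $D_i=\max_j\operatorname{dist}(i,j)$. Put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. For a fixed $\nu>1$, define

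$$
\alpha_d=\sum_{m=1}^{d}\nu^{-m},\qquad \sigma_i=\sum_{m=0}^{D_i-1}\nu^{-m}. \tag{1}
$$

Then $\alpha_0=0$, $\nu\alpha_d=1+\alpha_{d-1}$, and $\sigma_i=1+\alpha_{D_i-1}=\nu\alpha_{D_i}$.

### B. Nonsmooth Analysis

Solutions are understood in the sense of Filippov. They exist locally when the right-hand side is measurable and locally bounded [17]. A continuous bound on the norm of a block of the right-hand side also bounds the speed of that block along every solution. Differential inequalities below hold almost everywhere.

### C. Fixed-Time Stability

**Lemma 1** (cf. [15]). *Let $Y\ge0$ be continuous on $[\tau,\infty)$, and let $\bar Y\ge0$ and $b,\gamma>0$. Suppose that, wherever $Y>\bar Y$, it is locally absolutely continuous and $\dot Y\le-\gamma(1+(Y/b)^\nu)$. Then $Y(t)\le\bar Y$ for all $t\ge\tau+\frac{b\nu}{\gamma(\nu-1)}$.*

*Proof.* The quantity $\int_0^Y(1+(y/b)^\nu)^{-1}dy$ is at most $b\nu/(\nu-1)$, and it decreases at rate at least $\gamma$ while $Y>\bar Y$. ∎

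## III. Main Results

### A. Problem Formulation

Agent $i$ observes a signal $w_i(t)$ in a closed convex subset $W_i$ of a Euclidean space. Let $W=\prod_iW_i$. The goal is to track

$$
x^\star(t)=\arg\min_x\sum_{i=1}^Nf_i(x_i,w_i(t))
\quad\text{s.t.}\quad
\sum_{i=1}^NA_ix_i=\sum_{i=1}^Nb_i(w_i(t)),\quad x_i\in X_i(w_i(t)), \tag{2}
$$

where $x_i\in\mathbb R^n$ and $A_i\in\mathbb R^{l\times n}$. Agent $i$ has *order* $k_i\ge1$, meaning that it measures $J_i=(w_i,\dot w_i,\dots,w_i^{(k_i)})$. The *data* are arbitrary functions $w_i\in C^{k_i}([0,\infty),W_i)$. No derivative is assumed bounded.

**Assumption 1.** For each $w\in W$, problem (2) has a unique solution $\Xi(w)$, and $\Xi$ is Lipschitz on $W$.

**Remark 1.** The projection of $y$ onto a nonempty polyhedron $\{x:Cx\le c\}$ is Lipschitz in $(y,c)$ for fixed $C$ [18]. The optimum is a fixed point of a contractive projected gradient step. Hence Assumption 1 holds when:

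- $W$ is compact, the $b_i$ are Lipschitz, and (2) is feasible on $W$;
- the costs are uniformly strongly convex, with gradients locally Lipschitz in $(x_i,w_i)$;
- the $X_i$ are polyhedra with fixed normals and Lipschitz offsets.

This allows non-identical time-varying Hessians and arbitrary switching of the active constraints.

**Definition 1.** A *distributed algorithm* is a finite-dimensional system

$$
\dot z_i=F_i\big(t,(z_j,J_j)_{j\in\bar{\mathcal N}_i}\big),\qquad x_i=H_i(t,z_i,w_i), \tag{3}
$$

with $F_i$ Borel and locally bounded, and $H_i$ locally Lipschitz. Its design may depend on the graph and on the functions in (2), and its initial state may depend on $J(0)$. It has *growth* $\nu$ if, for some continuous function $c$,

$$
|F_i|\le c(t)\Big(1+\max_{j\in\bar{\mathcal N}_i}(|z_j|+|J_j|)\Big)^\nu\quad\forall i. \tag{4}
$$

It is *complete* if, for all data, every maximal solution is defined on $[0,\infty)$.

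This class contains discontinuous protocols, adaptive gains, and gains that increase with time. With the safeguard in [1, Remark 1], the algorithms of [1] have the form (3) with $k_i=1$.

The two conditions that govern tracking are

$$
D_a=1\ \text{ or }\ k_a>\sigma_a,\qquad\text{for every agent }a, \tag{5}
$$

$$
\nu k_a>\sigma_a,\qquad\text{for every agent }a. \tag{6}
$$

Condition (5) implies (6).

### B. Tracking Above the Thresholds

Each agent runs the following gain generator and sends the scalar $v_i$ to its neighbors:

$$
s_i=\sum_{m=1}^{k_i}|w_i^{(m)}|,\qquad v_i=\max\{u_i,s_i\},\qquad
\dot u_i=-u_i+\Big(\max_{j\in\bar{\mathcal N}_i}v_j-u_i\Big)^\nu,\quad u_i(0)\ge0. \tag{7}
$$

The $u_i$ remain nonnegative, and $\max_iu_i$ decreases whenever it exceeds $\max_is_i$. So (7) has no finite escape time, and it stays bounded if the measured derivatives are bounded. Define

$$
U_a(t)=1+\min\{v_i(t):\operatorname{dist}(a,i)<D_a\}.
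$$

Every edge of a shortest-path tree rooted at $a$ has an endpoint $i$ with $1+v_i\ge U_a$.

**Lemma 2.** *Let $\tau\in(0,1]$. Suppose that (5) holds and $\eta=0$, or that (6) holds and $\eta>0$. There is a constant $C_\eta$, depending only on $\nu,\tau,\eta$, the orders and the eccentricities, with the following property. For all data, all $u(0)\ge0$ and every agent $a$, some locally Lipschitz $\tilde w_a:[\tau,\infty)\to W_a$ satisfies*

$$
|\tilde w_a-w_a|\le\eta,\qquad|\dot{\tilde w}_a|\le C_\eta U_a^\nu. \tag{8}
$$

*Proof.* See Appendix A. ∎

**Remark 2.** The function $\tilde w_a$ is used only in the analysis, and it equals $w_a$ when $\eta=0$. The intuition for (5) is as follows. If $\dot w_a$ changes by order one within a short time $h$, then $s_a$ is of order $h^{-(k_a-1)}$. A quantity of order $h^{-\alpha}$ at one agent produces one of order at most $h^{-(\nu\alpha-1)}$ at the next. Condition (5) says that this exponent is still positive after $D_a-1$ hops.

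For a general problem, agent $i$ keeps an estimate $\omega_{i,a}$ of each $w_a$, with $\omega_{a,a}=w_a$. For $i\ne a$, let $\pi=\pi(i,a)$ be a neighbor of $i$ that is closer to $a$. With $e_{i,a}=\omega_{i,a}-\omega_{\pi,a}$, the controller is

$$
\dot\omega_{i,a}=-\kappa(1+v_\pi+|e_{i,a}|)^\nu\operatorname{Sgn}_0(e_{i,a}),\qquad
x_i=\Xi_i\big(\mathcal P_W(\omega_{i,1},\dots,\omega_{i,N})\big). \tag{9}
$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $T>0$. For $\kappa>0$, the algorithm (7), (9) is complete, has growth $\nu$, and keeps $x_i\in X_i(w_i)$ at all times. The following statements hold for all data and all initial states with $u(0)\ge0$, with $\kappa$ independent of both.*

1. *Under (5), if $\kappa$ is large enough, then $x(t)=x^\star(t)$ for all $t\ge T$.*
2. *Under (6), for any $\varepsilon>0$, if $\kappa$ is large enough, then $|x(t)-x^\star(t)|\le\varepsilon$ for all $t\ge T$.*

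*Proof.* The growth bound is immediate. Local feasibility holds because $\mathcal P_W$ leaves the block $w_i$ unchanged. The norm $|\omega_{i,a}|$ cannot increase while it exceeds $|\omega_{\pi,a}|$, so completeness follows by induction on $\operatorname{dist}(a,i)$.

Apply Lemma 2 with $\tau=\min\{1,T/2\}$, and take $\kappa\ge6C_\eta$. Suppose that $|\omega_{\pi,a}-\tilde w_a|\le\eta'$ from some time on, and put $Y=|\omega_{i,a}-\tilde w_a|$. When $Y>3\eta'$, we have $|e_{i,a}|\ge2Y/3$ and

$$
\langle\operatorname{Sgn}_0(e_{i,a}),\omega_{i,a}-\tilde w_a\rangle\ge|e_{i,a}|-\eta'\ge Y/3.
$$

Using $1+v_\pi\ge U_a\ge1$ and (8), we obtain

$$
\dot Y\le-\tfrac\kappa3\big(U_a^\nu+(2Y/3)^\nu\big)+C_\eta U_a^\nu\le-\tfrac\kappa6\big(1+(Y/2)^\nu\big).
$$

By Lemma 1 and induction, an agent at distance $m$ from $a$ satisfies $Y\le3^m\eta$ after time $\tau+12m\nu/(\kappa(\nu-1))$. For large $\kappa$, all these times are below $T$. Take $\eta=0$ for statement 1. For statement 2, first take $\eta$ small and use that $\Xi$ is Lipschitz. ∎

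### C. An Algorithm with Network-Independent Message Size

Algorithm (9) distributes all signals and requires knowledge of $\Xi$. Both can be avoided when one agent is unconstrained, like a slack generator in a power system. Define the local response to a price $\lambda\in\mathbb R^l$ by

$$
\chi_i(\lambda,w_i)=\arg\min_{x_i\in X_i(w_i)}\{f_i(x_i,w_i)+\lambda^\top A_ix_i\}.
$$

**Assumption 2.** The $f_i$ are uniformly strongly convex in $x_i$, and the $X_i(w_i)$ are nonempty, closed and convex. The maps $b_i$ and $\chi_i$ are globally Lipschitz. Agent 1 has $X_1=\mathbb R^n$, the matrix $A_1$ has full row rank, and $\nabla_xf_1$ is Lipschitz in $x_1$, uniformly in $w_1$.

As in Remark 1, $\chi_i$ is Lipschitz if $\nabla_xf_i$ is globally Lipschitz and $X_i$ is either fixed or a polyhedron with fixed normals and Lipschitz offsets.

Each map $\lambda\mapsto b_i-A_i\chi_i$ is the gradient of a convex function, namely the negative local dual function. For agent 1 it is strongly monotone, by cocoercivity of $\nabla_xf_1$. Write a uniform modulus as $N\mu>0$. We share this curvature among the agents by setting $\mu_1=-(N-1)\mu$, $\mu_i=\mu$ for $i\ne1$, and

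$$
r_i(\lambda,w_i)=b_i(w_i)-A_i\chi_i(\lambda,w_i)+\mu_i\lambda.
$$

Every $r_i$ is $\mu$-strongly monotone in $\lambda$ and, for some $L$, is $L$-Lipschitz in each argument. Write $r_i=\nabla_\lambda\varphi_i$ with $\varphi_i(0,w_i)=0$.

Let $\lambda^\star(w)$ be the unique zero of $\sum_ir_i$. It is Lipschitz in $w$. Since $\sum_i\mu_i=0$, the responses to $\lambda^\star$ are feasible and minimize the Lagrangian, so $x_i^\star=\chi_i(\lambda^\star,w_i)$.

Agent $i$ holds a state $\zeta_i\in\mathbb R^l$, with $\sum_i\zeta_i(0)=0$. It obtains its price $\lambda_i$ from the local equation $r_i(\lambda_i,w_i)=\zeta_i$. With $e_{ij}=\lambda_i-\lambda_j$, the controller is

$$
\dot\zeta_i=-\sum_{j\in\mathcal N_i}G_{ij}\operatorname{Sgn}_\delta(e_{ij}),\qquad
G_{ij}=\kappa(1+v_i+v_j+|e_{ij}|)^\nu,\qquad x_i=\chi_i(\lambda_i,w_i). \tag{10}
$$

Only $(\lambda_i,v_i)\in\mathbb R^{l+1}$ is transmitted.

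**Theorem 2.** *Under Assumption 2, all conclusions of Theorem 1 hold for the algorithm (7), (10), for initial states with $u(0)\ge0$ and $\sum_i\zeta_i(0)=0$. In statement 1, take $\delta=0$. In statement 2, take $\delta>0$ small and then $\kappa$ large.*

*Proof.* The price $\lambda_i$ is Lipschitz in $(\zeta_i,w_i)$, with constant $L/\mu$ in $w_i$. Hence the algorithm has the form (3) and has growth $\nu$. Local feasibility holds by the definition of $\chi_i$.

A Filippov solution satisfies $\dot\zeta_i=-\sum_jG_{ij}\xi_{ij}$ with $\xi_{ij}=-\xi_{ji}$, so $\sum_i\zeta_i=0$ at all times. Here $\xi_{ij}=\operatorname{Sgn}_\delta(e_{ij})$ if $|e_{ij}|\ne\delta$, and $\xi_{ij}$ is a nonnegative multiple of $e_{ij}$ if $|e_{ij}|=\delta>0$.

*Lyapunov function.* For a locally Lipschitz $W$-valued function $\tilde w$, define

$$
V=\sum_i\max_\lambda\{\langle\zeta_i,\lambda\rangle-\varphi_i(\lambda,\tilde w_i)\}+\min_\lambda\sum_i\varphi_i(\lambda,\tilde w_i).
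$$

Denote the maximizers by $\tilde\lambda_i$ and the minimizer by $\tilde\lambda^\star$, and let $E^2=\sum_i|\tilde\lambda_i-\tilde\lambda^\star|^2$. Since $\sum_i\zeta_i=0$, the function $V$ is the sum of the Bregman divergences of the $\varphi_i$ between $\tilde\lambda^\star$ and $\tilde\lambda_i$. Therefore $\mu E^2/2\le V\le LE^2/2$.

Along solutions, $V$ is locally Lipschitz. To bound $V(t')-V(t)$ from above, use the maximizers at time $t'$ and the minimizer at time $t$ in both values. The gradient of $\varphi_i(\cdot,\tilde w_i(t'))-\varphi_i(\cdot,\tilde w_i(t))$ has norm at most $L|\tilde w_i(t')-\tilde w_i(t)|$. Letting $t'\downarrow t$ gives

$$
\dot V\le-\sum_{\text{edges }\{i,j\}}G_{ij}\langle\xi_{ij},\tilde\lambda_i-\tilde\lambda_j\rangle+L\sqrt N\,E\max_a|\dot{\tilde w}_a|. \tag{11}
$$

With $\tilde w=w$, all inner products in (11) are nonnegative. Thus $V$, and hence $\zeta$, is bounded on bounded intervals. This proves completeness.

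*Convergence.* Now take $\tilde w$ from Lemma 2 with $\tau=\min\{1,T/2\}$, and set $\delta=4L\eta/\mu$. Then $|\tilde\lambda_i-\lambda_i|\le\delta/4$. All inner products in (11) are still nonnegative, and they are at least $|e_{ij}|/2$ when $|e_{ij}|>\delta$.

At a given time, let $a$ maximize $|\dot{\tilde w}_a|$. Let $S$ be the largest $|e_{ij}|$ on a shortest-path tree rooted at $a$. The vectors $\zeta_i-r_i(\tilde\lambda^\star,\tilde w_i)$ sum to zero, so

$$
\mu E^2\le\sum_i\langle\zeta_i-r_i(\tilde\lambda^\star,\tilde w_i),\tilde\lambda_i-\tilde\lambda_1\rangle\le LN^{3/2}E\,(S+\delta/2).
$$

Put $\Gamma=LN^{3/2}/\mu$. If $E>2\Gamma\delta$, then $S\ge E/(2\Gamma)>\delta$. The tree edge attaining $S$ has $G_{ij}\ge\kappa(U_a^\nu+S^\nu)$. Keeping only this edge in (11) and using (8) gives

$$
\dot V\le-\frac{\kappa E}{4\Gamma}\Big(U_a^\nu+\Big(\frac E{2\Gamma}\Big)^\nu\Big)+L\sqrt N\,C_\eta U_a^\nu E.
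$$

Take $\kappa\ge8\Gamma L\sqrt NC_\eta$, and let $Y=\sqrt{2V/L}\le E$. Whenever $Y>2\Gamma\delta$,

$$
\dot Y\le-\frac{\kappa}{8\Gamma L}\Big(1+\Big(\frac Y{2\Gamma}\Big)^\nu\Big).
$$

By Lemma 1, $E\le2\Gamma\delta\sqrt{L/\mu}$ after time

$$
\tau+\frac{16\Gamma^2L\nu}{\kappa(\nu-1)},
$$

which is below $T$ for large $\kappa$. From then on, $|\lambda_i-\lambda^\star(w)|$ and $|x-x^\star|$ are at most a constant times $\eta$. That constant depends only on $N$ and the problem constants. Choosing $\eta=0$, or $\eta$ small, proves the two statements. ∎

**Remark 3.** The proof uses only a lower bound on $\kappa$. Under (5), one may therefore take $\kappa(t)=1+t$ and $\delta=0$. Tracking is then exact after a time that depends on the graph and the problem, but not on the data or the initial state. For $k_i=2$ and $\nu=2$, this single algorithm works on every connected graph with $N$ agents.

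### D. Impossibility At and Below the Thresholds

A converse must exclude problems in which distant agents do not affect each other.

**Assumption 3.** For each agent $a$, there are an agent $j$ at distance $D_a$ and distinct points $w^0,w^1\in W$ that differ only in block $a$, such that $|\Xi_j(w)-\Xi_j(w')|\ge c_0|w-w'|$ on the segment $[w^0,w^1]$ for some $c_0>0$.

Put $\Delta_a=|\Xi_j(w^1)-\Xi_j(w^0)|>0$. Assumptions 1–3 all hold for the scalar problem

$$
f_i=x_i^2/2,\qquad A_i=1,\qquad b_i=w_i\in[0,1],\qquad X_i=\mathbb R. \tag{12}
$$

Here $x_j^\star$ is the average of the $w_i$, and one can take $\Delta_a=1/N$.

The next lemma limits how far distant states can move during a burst at agent $a$.

**Lemma 3.** *Consider an algorithm of growth $\nu$. Fix $t_0$, $z(t_0)$, $w^0$, an integer $d\ge1$, and $\rho\in(0,1/2]$. There are $\tau\in(0,\rho]$ and $B_0,C>0$ with the following property. Write $h=t_0+\tau-t$, and let $0<h_0<\tau$ and $0<B\le B_0$. Suppose that, for $h\in[h_0,\tau]$,*

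$$
w_i=w_i^0\quad(i\ne a),\qquad|J_a|\le|w^0|+Bh^{-\alpha_d}. \tag{13}
$$

*Then, on that interval, every agent $i$ with $\operatorname{dist}(a,i)\ge d$ satisfies*

$$
|z_i(t)-z_i(t_0)|\le\rho+CB^\nu\log(\tau/h). \tag{14}
$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. Consider a complete algorithm and an agent $a$ with $D_a\ge2$.*

1. *Suppose that the algorithm has growth $\nu$ and $k_a\le\sigma_a$. Then there are $C^\infty$ data, uniformly as close to $w^0$ as desired, and a solution for which $x\ne x^\star$ somewhere in every interval $[m,m+1]$, $m=0,1,\dots$.*
2. *If $k_a=1$, the same conclusion holds without any growth restriction.*
3. *Suppose that the algorithm has growth $\nu$ and $\nu k_a\le\sigma_a$. Then there are $C^\infty$ data in $[w^0,w^1]$ and a solution with $\limsup_{t\to\infty}|x-x^\star|\ge\Delta_a/2$.*

*Proof.* We use data $w=w^0+y(t)(w^1-w^0)$, where $y$ is smooth, takes values in $[0,1]$, and vanishes to infinite order at the integers. Suppose that $y$ and a solution have been constructed up to an integer time $t_0$. We choose $y$ on $[t_0,t_0+1]$ so that every continuation of the solution fails there. Continuations exist by completeness, and the pieces concatenate to a solution for the final data.

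Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$. With $\tau$ and $h$ as in Lemma 3, put

$$
g(h)=(1-\psi(h/\tau))\log(\tau/h).
$$

On $(0,\tau]$ we have $g=O(h^{-\alpha_d})$, and $g^{(m)}=O(h^{-m})$ for $m\ge1$. In each case below, $y=0$ on $[t_0+\tau,t_0+1]$.

*Statement 1.* Take $d=D_a-1$ and $\rho=1/2$, so that $k_a-1\le\alpha_d$. For small $\beta>0$, define $y$ and $h_0$ by

$$
y=\beta\,\psi(h/h_0)\int_h^\tau g,\qquad\log(\tau/h_0)=\beta^{-(1+\nu)/2}.
$$

Then $0\le y\le\beta\tau$, and (13) holds with $B=O(\beta)$. The last term of (14) is $O(\beta^{(\nu-1)/2})$. Hence, for small $\beta$, the states of agent $j$ and its neighbors move by at most $1$ while $h\ge h_0$. None of these agents is $a$, so their signals are constant. Consequently, $z_j$ and $x_j$ are Lipschitz on this interval, with constants independent of $\beta$.

For $h\in[h_0,2h_0]$, however,

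$$
\dot y\ge\beta^{(1-\nu)/2}-\beta\log2,
$$

which tends to infinity as $\beta\to0$. By Assumption 3, $x_j$ cannot equal $x_j^\star$ throughout this subinterval when $\beta$ is small.

*Statement 2.* Let $\phi$ be a smooth $[0,1]$-valued function supported in $(0,1)$, with $\phi'=1$ on a subinterval. Take $y=M\tau\,\phi((t-t_0)/\tau)$, where $\tau\le1/M$ is now a free parameter. For fixed $M$, the measurement $J_a=(w_a,\dot w_a)$ is bounded uniformly in $\tau$. By local boundedness, all states move by at most $1$ on $[t_0,t_0+\tau]$ if $\tau$ is small.

Since $F_j$ does not involve $J_a$, the speed of $x_j$ is then bounded independently of $M$. But $\dot y=M$ on a subinterval. Choosing $M$ large and then $\tau$ small proves the statement.

*Statement 3.* Take $d=D_a$, so that $k_a\le\alpha_d$. For small $\rho$ and then small $\beta$, set

$$
y=\beta\,\psi(h/h_0)\,g(h),\qquad\beta\log(\tau/h_0)=1-\rho.
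$$

Then $0\le y\le1-\rho+\beta\log2\le1$, and (13) holds with $B=O(\beta)$. By (14), $z_j$ moves by at most $\rho+O(\beta^{\nu-1})\le2\rho$ between $h=\tau$ and $h=h_0$.

Since $\tau\le\rho$, the decision $x_j$ moves by $O(\rho)$, with a constant depending only on $H_j$, $t_0$, $z_j(t_0)$ and $w^0$. Meanwhile, $x_j^\star$ moves by at least $\Delta_a-O(\rho)$. At one of the two instants, the error is therefore at least $\Delta_a/2-O(\rho)$. Choose $\rho$ so that this loss is at most $1/(1+t_0)$. ∎

**Remark 4.** The construction can be stopped after any number of intervals. The data are then eventually constant, and all their derivatives are bounded. For guarantees from a prescribed time, a finite but unknown rate bound therefore does not lower either threshold.

**Remark 5.** Theorem 3.6 of [12] (arXiv version) asserts that a protocol of order two and linear growth asymptotically tracks the average of arbitrary signals. Such a protocol has growth $\nu$ for every $\nu>1$, and $\alpha_3>2$ for $\nu$ near $1$. Theorem 3 thus excludes this assertion for diameter at least three.

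The proof in [12] rests on its Lemma 2.3, which states that

$$
x^\top\mathcal L\mathcal B\Omega\operatorname{sign}(\mathcal B^\top x)\ge\lambda_2(\mathcal L)\,x^\top\mathcal B\Omega\operatorname{sign}(\mathcal B^\top x)
$$

for the Laplacian $\mathcal L$, the incidence matrix $\mathcal B$, and any positive diagonal $\Omega$. On the four-vertex path, take $x=(0,2,3,5)$ and $\Omega=\operatorname{diag}(1,4,1)$. The left side is $-2$, while the right side is positive.

## IV. Case Studies

This section evaluates the thresholds analytically for a common order $k$ and diameter $D$, under Assumptions 1 and 3.

### A. Critical Exponents

As $D\to\infty$, the largest $\sigma_a$ increases strictly to $\nu/(\nu-1)$. Hence exact tracking is possible on every graph if and only if

$$
(k-1)(\nu-1)\ge1.
$$

Arbitrary accuracy is possible on every graph if and only if $k(\nu-1)\ge1$. For $\nu=1+p/q$, these conditions read $k\ge1+q/p$ and $k\ge q/p$.

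For a fixed graph, let $\nu_d$ be the positive root of $\nu^d=\nu^{d-1}+\dots+1$. Thus $\nu_1=1$, $\nu_2=(1+\sqrt5)/2$, $\nu_3\approx1.839$, and $\nu_d\uparrow2$. One derivative gives arbitrary accuracy if and only if $\nu>\nu_D$. For $D\ge2$, two derivatives give exactness if and only if $\nu>\nu_{D-1}$.

For the exponent $\nu=5/3$ used in the simulations of [1], the least sufficient orders are as follows.

| Diameter | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Arbitrary accuracy | 1 | 1 | 2 | 2 |
| Exact tracking | 1 | 2 | 2 | 3 |

### B. Power System Application

The 60-asset network in [1] joins agents with $1\le|i-j|\le3$, so its diameter is $20$. In that application, all assets respond to a common frequency signal. Suppose instead that each asset has a private demand $w_i$ in a compact interval. Take strongly convex quadratic costs, fixed power limits and nonzero efficiency factors. Assumption 1 holds if all demand vectors are feasible. Assumption 3 holds if no limit is active at some interior demand vector.

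With $\nu=5/3$, the first three orders display all three regimes.

- With first derivatives, no algorithm of this growth guarantees an asymptotic error below $\Delta_a/2$.
- With second derivatives, any positive accuracy can be guaranteed, but exactness cannot.
- With third derivatives, the dispatch can be made exact from any prescribed time, however often the limits become active.

Raising the exponent to $\nu=2$ lowers both required orders by one.

## V. Conclusions

For problems with a Lipschitz solution map and nondegenerate coupling, we have determined when algorithms of growth $\nu>1$ can track without rate bounds. An agent of eccentricity at least two needs more than $\sigma_a$ derivatives for exactness, and more than $\sigma_a/\nu$ for arbitrary accuracy. The same scalar gain generator attains both thresholds.

The model has no noise, delay or actuator saturation, and our gain constants grow rapidly with the diameter. Finding the smallest gains, and removing the unconstrained agent from Theorem 2, are left for future work.

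## VI. Appendix

### A. Proof of Lemma 2

If $D_a=1$, then $U_a=1+v_a\ge|\dot w_a|$, and $\tilde w_a=w_a$ works. Assume from now on that $d=D_a-1\ge1$, and write $k=k_a$. Constants $C$ depend only on $\nu,k,d,\tau$.

*Step 1: a backward estimate.* Let $0<h\le1/2$, $t\ge2h$, $P\ge1$ and $m_0\in\{0,1\}$. Suppose that an agent $i$ within distance $d$ of $a$ satisfies $u_i(t')\le Ph^{-\alpha_{m_0}}$ at some $t'\in[t-h/2,t]$. We claim that

$$
\frac1h\int_{t-2h}^{t-h}s_a\le2(9d)^dP\,h^{-\alpha_{m_0+d}}. \tag{15}
$$

Choose $a=i_0,i_1,\dots,i_d=i$ with consecutive agents equal or adjacent. Set $y_0=s_a$, and $y_m=u_{i_m}$ for $m\ge1$. By (7),

$$
\dot y_m\ge-y_m+(y_{m-1}-y_m)_+^\nu,\qquad1\le m\le d.
$$

Let $I$ be an interval of length at most $1$ with right endpoint $t''$. Multiplying by the exponential integrating factor shows that $y_m\le3y_m(t'')$ on $I$ and that $\int_I(y_{m-1}-y_m)_+^\nu\le3y_m(t'')$. Jensen's inequality gives

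$$
\frac1{|I|}\int_Iy_{m-1}\le3y_m(t'')+\Big(\frac{3y_m(t'')}{|I|}\Big)^{1/\nu}. \tag{16}
$$

If $|I|\ge h/(2d)$ and $y_m(t'')\le P'h^{-\alpha_r}$ with $P'\ge1$, the right side is at most $9dP'h^{-\alpha_{r+1}}$.

Starting from $t'$, apply (16) $d-1$ times with $|I|=h/(2d)$. Each time, move to a point of $I$ where $y_{m-1}$ is at most its mean. This produces $t_1\in[t-h,t]$ with

$$
y_1(t_1)\le(9d)^{d-1}Ph^{-\alpha_{m_0+d-1}}.
$$

A last application on $[t-2h,t_1]$, whose length lies in $[h,2h]$, proves (15).

For $t\ge\tau$ and $n\ge1$, put $h_n=2^{-n}\tau$ and $I_n=[t-2h_n,t-h_n]$. Let $M_n$ be the mean of $s_a$ on $I_n$, and choose $t^\circ\in I_1$ with $s_a(t^\circ)\le M_1$.

*Step 2: the case $\eta=0$.* Here $k-1>\alpha_d$, so $k\ge2$. Apply (15) with $m_0=0$, $t'=t$ and $P=U_a(t)$ to get $M_n\le CU_a(t)h_n^{-\alpha_d}$. Taylor's formula for $\dot w_a$ at $t^\circ$ yields

$$
|\dot w_a(t)|\le M_1+\int_{t^\circ}^t(t-\xi)^{k-2}s_a(\xi)\,d\xi\le CU_a(t)\sum_{n\ge1}h_n^{k-1-\alpha_d}.
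$$

The series converges and $U_a\le U_a^\nu$, which proves (8).

*Step 3: the case $\eta>0$.* Here $k>\alpha_{d+1}$. We show that $w_a$ is Hölder continuous as a function of $\int_\tau^tU_a^\nu$.

Let $\tau\le t'<t$ satisfy $Q:=\int_{t'}^tU_a^\nu\le\tau/2$. Put $\ell=t-t'$ and $\ell_n=\min\{\ell,h_n\}$. Then $\ell\le Q$, so $t'\ge t^\circ$. At some point of $[t-\ell_n/2,t]$ we have $U_a^\nu\le2Q/\ell_n\le1/\ell_n$. Hence (15), with $m_0=1$ and $P=(h_n/\ell_n)^{1/\nu}$, gives

$$
M_n\le C(h_n/\ell_n)^{1/\nu}h_n^{-\alpha_{d+1}}.
$$

Subtract the Taylor expansions of $w_a(t)$ and $w_a(t')$ at $t^\circ$. The polynomial parts differ by at most $\ell M_1$. The remainder is the integral over $[t^\circ,t]$ of $w_a^{(k)}(\xi)$ against the kernel

$$
\frac{(t-\xi)^{k-1}-\mathbf 1_{\{\xi<t'\}}(t'-\xi)^{k-1}}{(k-1)!}.
$$

On $I_n$ this kernel is at most $C\ell_nh_n^{k-2}$, also when $k=1$. With $\theta=\min\{1-1/\nu,(k-\alpha_{d+1})/2\}>0$, we obtain

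$$
|w_a(t)-w_a(t')|\le C\sum_n\Big(\frac{\ell_n}{h_n}\Big)^{1-1/\nu}h_n^{k-\alpha_{d+1}}
\le C\ell^\theta\sum_nh_n^{k-\alpha_{d+1}-\theta}\le CQ^\theta.
$$

Fix $Q_0\in(0,\tau/2]$. Let $\tilde w_a$ interpolate $w_a$ linearly in the variable $\int_\tau^tU_a^\nu$, with nodes at the multiples of $Q_0$. Its values lie in $W_a$ by convexity, and

$$
|\tilde w_a-w_a|\le CQ_0^\theta,\qquad|\dot{\tilde w}_a|\le CQ_0^{\theta-1}U_a^\nu.
$$

Choosing $Q_0$ with $CQ_0^\theta\le\eta$ proves (8). ∎

### B. Proof of Lemma 3

Let $\bar c$ bound $c(t)$ on $[t_0,t_0+1]$, and put $R=2+|w^0|+\max_i|z_i(t_0)|$. Choose $\tau\le\rho$ with $\bar c(2R)^\nu\tau\le\rho$. Define

$$
Z_i=|z_i(t)-z_i(t_0)|,\qquad K_m(h)=\int_h^\tau s^{-1-\alpha_m}\,ds.
$$

Then $K_0=\log(\tau/h)$, and $K_{m-1}\le K_m\le h^{-\alpha_m}/\alpha_m$ for $m\ge1$.

Suppose that, up to time $t$, the expression in parentheses in (4) for agent $i$ is at most $R+B'h^{-\alpha_m}$, where $m\ge1$. Integrating and using $\nu\alpha_m=1+\alpha_{m-1}$ gives

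$$
Z_i\le\rho+\bar c(2B')^\nu K_{m-1}(h). \tag{17}
$$

We first bound all agents, allowing for feedback near $a$. As long as every $Z_i$ is at most $1+Bh^{-\alpha_d}$, estimate (17) applies with $m=d$ and $B'=2B$. It gives

$$
Z_i\le\rho+\bar c(4B)^\nu K_{d-1}(h). \tag{18}
$$

Choose $B_0\le1$ with $\bar c\,4^\nu B_0^{\nu-1}<\alpha_d$. Then the right side of (18) is strictly below $1+Bh^{-\alpha_d}$. By continuity, (18) holds on the whole interval.

We now prove by induction on $m=1,\dots,d$ that

$$
Z_i\le\rho+C_mB^\nu K_{d-m}(h)\qquad\text{whenever }\operatorname{dist}(a,i)\ge m,
$$

with $C_m$ independent of $B$ and $h_0$. The case $m=1$ is (18). Suppose the claim holds for some $m<d$, and let $\operatorname{dist}(a,i)\ge m+1$. Every agent in $\bar{\mathcal N}_i$ is at distance at least $m$ from $a$, so it has a constant signal and satisfies the induction hypothesis. Thus (17) applies with index $d-m$ and $B'=C_mB^\nu/\alpha_{d-m}$. Since $B^{\nu^2}\le B^\nu$, the claim follows for $m+1$. The case $m=d$ is (14). ∎
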